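# HIO Reaches the Local Threshold δ = 2 of GEC in Complex Random Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Phase retrieval asks for a complex signal of length $N$ given the moduli of $M$ linear measurements. Fienup's Hybrid Input Output (HIO) algorithm [1] has been the standard tool for four decades, and in experiments it works with very few measurements [2]. Zhang [3] compared it with the Generalized Expectation Consistent (GEC) algorithm [4][5]. The two needed nearly the same measurement ratio $\delta=M/N$ in simulations, and state evolution showed that GEC becomes locally convergent at $\delta=2$. This is also the information-theoretic limit [6][7]. The corresponding threshold of HIO was not determined.

The local theory of HIO rests on linearization. Chen and Fannjiang [8] obtain convergence for $M\ge 2N$ under a spectral gap condition, with no estimate of the neighbourhood. Levin and Bendory [9] treat the real case in a ball where no measurement changes sign. With random complex measurements, linearization is valid only up to a relative error of order $1/M$, so it does not cover an initialization of fixed accuracy. Other algorithms are better understood. Alternating projections succeed when $\delta$ exceeds a large constant [10], and PhaseMax needs $\delta>4$ [11]. The state evolution of AMP.A is locally convergent for $\delta>2$ [12], where the dimension tends to infinity before the iteration number does.

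This note proves that the local threshold of HIO is exactly 2. The setting is a fixed signal, noiseless unitarily invariant measurements, and the form of HIO used in [3] with damping $0<\beta\le1$. For every $\delta>2$, with high probability, HIO recovers the signal exactly from every initial point in a ball whose relative radius does not depend on the dimension. For $\delta<2$ no algorithm can do this. Two consequences follow for every $\delta>2$. With periodic restarts the convergence is geometric at a dimension-free rate. With Haar measurements, signals close enough to a known subspace of small relative dimension are recovered with no initial guess.

In such a ball a positive fraction of the measurements behave nonlinearly. We show that each of them sees the rest of the system as one scalar linear filter, which we find in closed form. We then control this filter with a Zames–Falb multiplier [13]. Such control-theoretic tools have been applied to convex optimization algorithms, including Douglas–Rachford splitting [14][15].

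## 2 System Model

Let $A\in\mathbb C^{M\times N}$ be a random matrix of full column rank such that $UA$ has the same law as $A$ for every unitary $U$. Haar matrices with orthonormal columns and i.i.d. complex Gaussian matrices are examples. The signal $x\ne0$ is fixed or independent of $A$, and

$$z=Ax,\qquad y=|z|,\qquad M/N\to\delta. \tag{1}$$

Errors are measured up to a global phase:

$$\operatorname{dist}(u)=\min_{\theta\in\mathbb R}\|u-e^{i\theta}z\|.$$

We regard $\mathbb C^M$ as a real Euclidean space with $\langle u,v\rangle=\operatorname{Re}u^Hv$. For a set $S$ of indices, $1_S$ is the coordinate projection and $u_S=1_Su$. An event holds *with high probability* if its probability is at least $1-e^{-cM}$ for all large $M$, with $c>0$ independent of $M$.

We use three standard Gaussian estimates [16].

- **(G1)** A real $k\times l$ standard Gaussian matrix has least singular value at least $\sqrt k-\sqrt l-t$, except with probability $2e^{-ct^2}$.
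- **(G2)** A real or complex one has all $l$ singular values within $C(\sqrt l+t)$ of $\sqrt k$, except with probability $2e^{-ct^2}$.
- **(G3)** Let $u$ be a standard complex Gaussian vector of length at most $M$, and let $B$ be real-linear and symmetric with $\|B\|\le C/M$. For $\epsilon\le1$ we have $|\langle u,Bu\rangle-\frac12\operatorname{tr}B|\le\epsilon$, except with probability $2e^{-c\epsilon^2M}$. Here the trace is the real trace.

## 3 Hybrid Input Output Algorithm

Let $P$ be the orthogonal projection onto $L=\operatorname{range}(A)$, and let $R=2P-I$. The modulus projection is $P_{\rm Mod}(w)_i=y_iw_i/|w_i|$, with an arbitrary phase when $w_i=0$. The iteration is

$$z^{t+1}=z^t+\beta\big(P_{\rm Mod}(2Pz^t-z^t)-Pz^t\big). \tag{2}$$

This is the iteration of [3], with the damping applied to the whole increment. The value used there is $\beta=1/2$. The family (2) is also called RRR [2]. At $\beta=1$ it is the Douglas–Rachford algorithm, and the reflected iterates follow Fienup's original HIO [17].

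Put $w_t=Rz^t$ and $s_t=P_{\rm Mod}(w_t)$. Then $\operatorname{dist}(w_t)=\operatorname{dist}(z^t)$ and

$$w_{t+1}=w_t+\beta R(s_t-Pw_t). \tag{3}$$

The output is $\hat x_t=(A^HA)^{-1}A^Hs_t$. The residual $\Delta_t=\|s_t-Pw_t\|$ can be computed from the data.

## 4 Generalized Expectation Consistent Algorithm

GEC passes a mean and a variance between a modulus block and a linear block. In the normalization of [3], the variance map of the modulus block has slope 1 at zero, and that of the linear block is $v\mapsto v/(v+\delta-1)$. One round of state evolution therefore multiplies a small variance by about $1/(\delta-1)$, which gives the local threshold 2. We use this only for comparison. No proof below relies on state evolution.

## 5 Comparison

### 5.1 The Measurement Ratio

**Theorem 1** *Let $\delta>2$ and $0<\beta\le1$. There are $r,C>0$, depending only on $\delta$ and $\beta$, such that the following holds with high probability. Every run of (2) with $\operatorname{dist}(z^0)\le r\|z\|$ satisfies*

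$$\sup_{t\ge0}\operatorname{dist}(z^t)^2+\sum_{t=0}^\infty\big(\operatorname{dist}(s_t)^2+\Delta_t^2\big)\le C\operatorname{dist}(z^0)^2, \tag{4}$$

*and $\operatorname{dist}(s_t)\le C\Delta_t$ for all $t$. In particular, $\hat x_t$ converges to $x$ up to a global phase.*

The proof is in Section 6. The theorem holds at finite $M$ for infinitely many iterations, and $z^0$ may depend on $A$ and $x$ in any way.

For Haar $A$ and $x\sim\mathcal{CN}(0,I)$, the experiments of [3] start from

$$z^0=\frac{1}{1+\delta v_0}\big(z+\sqrt{v_0}\,\mathcal{CN}(0,I)\big). \tag{5}$$

The squared relative error of this point tends to $\delta v_0/(1+\delta v_0)$. So Theorem 1 applies at every $\delta>2$ once the constant $v_0$ is small enough. The next theorem, a standard dimension count, shows that exact recovery is impossible for $\delta<2$ and every $v_0>0$.

**Theorem 2** *Let $M\le2N-2$, let $A$ be any fixed matrix, and let $(x,z^0)$ have a joint density. Any measurable function of $(y,z^0)$ equals $x$ up to a global phase with probability zero.*

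**Proof.** Fix $z^0$. Outside a null set, the polynomial map $x\mapsto|Ax|^2$ on $\mathbb R^{2N}$ has constant rank $k\le2N-2$. In suitable local coordinates it depends only on the first $k$ of them. The set of correctly recovered signals meets each level set in at most one circle, which is null in dimension $2N-k\ge2$. Fubini's theorem completes the proof. ∎

Hence the measurement ratio that HIO needs under (5) tends to exactly 2 as $v_0\to0$.

### 5.2 The Convergence Speed

Theorem 1 does not assert geometric convergence. A geometric rate follows if HIO is interleaved with error reduction, as is common in practice. Define a *cycle* as follows: run $K$ iterations, choose $t<K$ with the smallest $\Delta_t$, and restart from $Ps_t$.

**Theorem 3** *Let $\delta>2$ and $0<\beta\le1$. There is $K=K(\delta,\beta)$ such that, on the event of Theorem 1, every cycle started in the ball $\operatorname{dist}(\cdot)\le r\|z\|$ reduces the error by at least a factor of 2.*

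**Proof.** By (4), the chosen index has $\Delta_t^2\le C\operatorname{dist}(z^0)^2/K$. Also $\operatorname{dist}(Ps_t)\le\operatorname{dist}(s_t)\le C\Delta_t$. Take $K\ge4C^3$. ∎

### 5.3 The Initialization

For white Gaussian signals and Haar measurements, message passing without an initial guess is predicted to need $\delta\approx2.27$ [18]. Images, however, have most of their energy at coarse scales. Guillemet, Unser and Dong [19] use this to construct a warm start, and they bound the error of the coarse estimate. Combined with Theorem 1, their idea gives exact recovery at every ratio above 2.

**Theorem 4** *Let $\delta>2$ and $0<\beta\le1$, and let $A$ be Haar with orthonormal columns. There is $\eta=\eta(\delta,\beta)>0$ with the following property. Suppose that $x$ lies within $\eta\|x\|$ of a fixed complex subspace $X$ with $\dim X\le\eta N$. Let $D$ be the diagonal projection onto $\{i:y_i^2>\|y\|^2/M\}$, and let $u$ be a unit leading eigenvector of the compression of $A^HDA$ to $X$. Then, with high probability, Theorems 1 and 3 apply to $z^0=\|y\|Au$.*

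**Proof.** Take $\|x\|=1$ and choose an orthonormal basis of $X+\mathbb Cx$ beginning with $x$. In this basis the restriction of $A$ is $[z,B]$. Given $z$, we can write $B=G'(G'^HG')^{-1/2}$ with $G'=(I-zz^H)G$, where $G$ has independent $\mathcal{CN}(0,1/M)$ entries and at most $\eta N$ columns.

Since $z$ is uniform on the sphere, with high probability $\operatorname{rank}(D)/M$ is within $\sqrt\eta$ of $1/e$ and $z^HDz$ is within $\sqrt\eta$ of $2/e$. By (G2), with high probability

$$\|B-G\|+\|G^HDz\|+\|G^HDG-I/e\|\le C\sqrt\eta .$$

So the compression of $A^HDA$ to $X+\mathbb Cx$ is $(I+xx^H)/e+O(\sqrt\eta)$. Compressing further to $X$ and using the eigenvalue gap, $u$ is within $C\sqrt\eta$ of $x$ up to phase. Choose $\eta$ with $C\sqrt\eta\le r$. ∎

After the eigenvector is computed, relative accuracy $\epsilon$ costs $O(MN\log(1/\epsilon))$ operations. This class of signals has nonempty interior, so by Theorem 2 the ratio 2 cannot be lowered.

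## 6 Convergence Analysis

Fix $\delta>2$ and $0<\beta\le1$, and put

$$g=1-2/\delta\in(0,1).$$

Unless stated otherwise, $c$ and $C$ depend only on $\delta$ and $\beta$.

The iteration commutes with scaling and with rotations of the individual coordinates. We may therefore assume $z=y$ and $\|y\|^2=M$. By unitary invariance, $y$ is the normalized entrywise modulus of a complex Gaussian vector, and

$$L=\mathbb Cy+\operatorname{range}(G),$$

where $G$ is an $M\times(N-1)$ standard complex Gaussian matrix independent of $y$.

### 6.1 The Linear Part

For a set $S$ of indices, let $\Pi$ be the orthogonal projection onto

$$T_S=\{iv:\ v\in\mathbb R^M,\ v_S=0,\ y^Tv=0\}.$$

Let $Q$ be the orthogonal projection onto $(L+T_S)^\perp$, and put

$$J=I+\beta R(\Pi-P).$$

These operators are real-linear and depend on $S$. The operator $J$ is the linearization of (3) with the coordinates in $S$ and the global phase removed from $P_{\rm Mod}$. Note that $QP=Q\Pi=0$, $QR=-Q$ and $QJ=JQ=Q$.

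The first lemma is the usual angle estimate for two subspaces (compare [20]).

**Lemma 1** *There is $\varrho<1$ such that with high probability, for all $S$, $u$ and $k\ge0$,*

$$\|(I-Q)u\|\le C\|(\Pi-P)u\|,\qquad \|J^k-Q\|\le\varrho^k. \tag{6}$$

**Proof.** Let $G'=(I-yy^T/M)G$. In a real orthonormal basis of $y^\perp$, the map $\xi\mapsto\operatorname{Re}G'\xi$ is a real Gaussian matrix of size $(M-1)\times(2N-2)$. Since $\delta>2$, (G1) and (G2) give $\|\operatorname{Re}l\|\ge c\|l\|$ for all $l\in\operatorname{range}(G')$.

If $v\in T_S$, then $Pv\in\operatorname{range}(G')$, so $\|v-Pv\|\ge\|\operatorname{Re}Pv\|\ge c\|Pv\|$. Thus $\|v\|\le C\|v-l\|$ for all $v\in T_S$ and $l\in L$. In particular,

$$\|\Pi u\|+\|Pu\|\le C\|(\Pi-P)u\|.$$

If $u=l+v\in L+T_S$, then also $\|l\|+\|v\|\le C\|u\|$. The identity $\|u\|^2=\langle Pu,l\rangle+\langle\Pi u,v\rangle$ now gives the first claim.

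The operator $J$ preserves $L+T_S$ and fixes its orthogonal complement. Expanding the square gives

$$\|Ju\|^2=\|u\|^2-\beta(2-\beta)\|(\Pi-P)u\|^2,$$

which proves the second claim. ∎

### 6.2 The Response of a Single Measurement

For $\operatorname{Re}p>0$ define

$$W(p)=\chi+\sqrt{1+\chi^2},\qquad \chi=\tfrac g2(p-1/p).$$

If $\chi$ is purely imaginary, then $|p|=1$ and $|\chi|\le g<1$. Hence the principal square root is holomorphic here, and

$$W-1/W=g(p-1/p). \tag{7}$$

A purely imaginary $W$ would give an imaginary $\chi$ with $|\chi|\ge1$. Since $W(1)=1$, it follows that $\operatorname{Re}W>0$. At infinity $W$ extends meromorphically, with $W=gp+O(1/p)$.

Define real numbers $\kappa_k$ by

$$Z(\zeta)=W\Big(1+\frac{\beta}{\zeta-1}\Big)-1=\sum_{k\ge0}\kappa_k\zeta^{-k-1},\qquad|\zeta|>1. \tag{8}$$

For $|\zeta|\ge1$ the argument of $W$ has real part at least $1-\beta/2$. So $Z(\zeta)-\beta g/(\zeta-1)$ is holomorphic in a neighbourhood of $\{|\zeta|\ge1\}$, and $\kappa_k\to\beta g$ geometrically.

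The next lemma says that the coordinates of any small set hardly interact, and that each has the impulse response $-\kappa_k$.

**Lemma 2** *For every $\eta>0$ there is $\sigma\in(0,\eta]$ such that the following holds with high probability. At most $\sigma M/2$ indices have $y_i<\sigma$, and every $S$ with $|S|\le\sigma M$ satisfies*

$$\|y_S\|\le\eta\sqrt M,\qquad \sup_{k\ge0}\big\|1_S(\beta J^kR+\kappa_kI)1_S\big\|\le\eta. \tag{9}$$

The proof is in Appendix A. Letting $k\to\infty$ in (9) gives

$$\|1_S(Q-gI)1_S\|\le\eta/\beta. \tag{10}$$

**Lemma 3** *There are $\mu,\phi>0$ and a geometric probability distribution $(h_j)_{j\ge1}$, depending only on $\delta$ and $\beta$, with the following property. Let $K\ge1$ and let $b_0,\dots,b_{K-1}$ be any vectors. Put $v_t=\sum_{0\le u<t}\kappa_{t-1-u}b_u$, so that $v_t=0$ for $t\le0$. Then*

$$\sum_{t<K}\Big(\tfrac12\|b_t\|^2+\langle b_t,v_t\rangle+\mu\sum_jh_j\langle b_t,v_t-v_{t-j}\rangle\Big)\ge\frac{\beta g}2\Big\|\sum_{t<K}b_t\Big\|^2+\phi\sum_{t<K}\|b_t\|^2. \tag{11}$$

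The proof is in Appendix B.

### 6.3 The Decrease of the Error over a Window

Define the following nonnegative quantities, all invariant under a global phase:

$$V_t=\operatorname{dist}(w_t)^2,\qquad F_t=y^T|w_t|-|y^Tw_t|,\qquad E_t=\Delta_t^2+F_t+\operatorname{dist}(s_t)^2.$$

We first record some identities for one coordinate. Write $w_i=\rho e^{i\theta}$, $s_i=y_ie^{i\theta}$, $e_i=w_i-y_i$ and $d_i=s_i-y_i$. Let $\psi_i(u)=y_i(|u|-\operatorname{Re}u)\ge0$. Direct calculation gives

$$|d_i|\le2|e_i|,\qquad \operatorname{Re}d_i=-\frac{|d_i|^2}{2y_i},\qquad y_i\operatorname{Im}e_i=\rho\operatorname{Im}d_i, \tag{12}$$

$$\langle d_i,w_i\rangle=\psi_i(w_i)=\frac{\rho|d_i|^2}{2y_i},\qquad\langle d_i,e_i\rangle=\psi_i(w_i)+\tfrac12|d_i|^2. \tag{13}$$

Since $\langle d_i,u\rangle\le\psi_i(u)$ for every $u\in\mathbb C$, we also have

$$\langle d_i,w_i-u\rangle\ge\psi_i(w_i)-\psi_i(u). \tag{14}$$

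All of these remain valid at $w_i=0$.

With $e_t=w_t-y$ and $d_t=s_t-y$, the iteration (3) reads

$$e_{t+1}=e_t+\beta R(d_t-Pe_t),\qquad\Delta_t=\|d_t-Pe_t\|. \tag{15}$$

Thus $\|e_{t+1}\|\le\|(I-\beta P)e_t\|+\|d_t\|\le3\|e_t\|$. Choosing the best global phase at time $t$ gives the crude bounds

$$V_{t+1}\le9V_t,\qquad E_t\le15V_t. \tag{16}$$

**Lemma 4** *There are $c_1,C_1>0$, depending only on $\delta$ and $\beta$, with the following property. For each $K\ge1$ there is $r_K>0$ such that, with high probability, every run with $V_0\le r_K^2M$ satisfies*

$$(V_K-C_1E_{K-1})_++c_1\sum_{t<K}E_t\le V_0+C_1E_0. \tag{17}$$

*For $K=1$ it also satisfies $\operatorname{dist}(s_0)\le C_1\Delta_0$.*

It is essential that $c_1$ and $C_1$ do not depend on $K$.

**Proof.** Rotate the whole run so that $y^Tw_0\ge0$. Then $V_0=\|e_0\|^2$ and $y^T\operatorname{Im}e_0=0$. Put

$$\Gamma^2=\sum_{t<K}\big(\|d_t\|^2+\Delta_t^2\big).$$

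For the given $K$ we choose $\eta$ small, take $\sigma$ from Lemma 2, and then choose $r_K$ small. We work on the events of Lemmas 1 and 2. The symbols $o(\Gamma)$ and $o(\Gamma^2)$ denote terms bounded by $\epsilon\Gamma$ and $\epsilon\Gamma^2$, where these choices make $\epsilon$ as small as we wish, uniformly in $M$ and in the run. The constants $c$ and $C$ do not depend on $K$. Sums over $t$ run over $0\le t<K$.

*Step 1: the nonlinear coordinates.* Let

$$S=\{i:\ |e_{t,i}|>\sigma y_i\text{ for some }t<K\}.$$

Since $\|e_t\|\le3^tr_K\sqrt M$, we have

$$|S|\le\sigma M/2+9^Kr_K^2\sigma^{-4}M\le\sigma M.$$

Take $\Pi$, $J$ and $Q$ for this set. Put $b_t=1_Sd_t$ and define $\varepsilon_t$ by

$$d_t=\Pi e_t+b_t+\varepsilon_t. \tag{18}$$

We claim that for $t<K$,

$$\|\varepsilon_t\|=o(\Gamma),\qquad\langle e_0,\varepsilon_t\rangle=o(\Gamma^2). \tag{19}$$

The second bound does not follow from the first, because $\|e_0\|$ can be much larger than $\Gamma$.

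Let $y'=y_{S^c}$, so that $\|y'\|\ge\sqrt M/2$, and put $\omega_t=y'^T\operatorname{Im}e_t/\|y'\|$. Then

$$\varepsilon_t=1_{S^c}(d_t-i\operatorname{Im}e_t)+i\omega_t\,y'/\|y'\|.$$

By (15) and (12),

$$|y^T\operatorname{Im}(e_{t+1}-e_t)|=\beta\Big|\sum_i(y_i-|w_{t,i}|)\operatorname{Im}d_{t,i}\Big|\le\|e_t\|\|d_t\|.$$

By (12) also $|y_S^T\operatorname{Im}e_t|\le(\|y_S\|+\|e_t\|)\|d_t\|$. Hence $\omega_t=o(\Gamma)$.

For $i\notin S$, (12) shows that $|\operatorname{Re}d_{t,i}|$ and $|\operatorname{Im}(d_{t,i}-e_{t,i})|$ are at most $\sigma|d_{t,i}|$. This proves the first bound in (19). For such $i$ we also have $|\operatorname{Re}e_{0,i}|\le\sigma y_i$ and $|\operatorname{Im}e_{0,i}|\le2|d_{0,i}|$. Using the formula for $\operatorname{Re}d_i$ in (12),

$$|\langle e_0,\varepsilon_t\rangle|\le\tfrac\sigma2\|d_t\|^2+2\sigma\|d_0\|\|d_t\|+|\omega_0\omega_t|=o(\Gamma^2).$$

*Step 2: the linear response.* By (15) and (18),

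$$e_{t+1}=Je_t+\beta R(b_t+\varepsilon_t). \tag{20}$$

Put $n=Qe_0$, $f_t=(I-Q)e_t$, $\bar b=\sum_tb_t$ and $B^2=\sum_t\|b_t\|^2$.

We have $Qb_t=Q(d_t-Pe_t)-Q\varepsilon_t$, so (10) gives $\|b_t\|\le C\Delta_t+o(\Gamma)$. Also $(\Pi-P)e_t=d_t-Pe_t-b_t-\varepsilon_t$ and $\Pi e_t=\Pi f_t$. Lemma 1 therefore gives

$$\|f_t\|+\|d_t\|\le C\Delta_t+o(\Gamma),\qquad t<K. \tag{21}$$

For $K=1$ this proves the last claim of the lemma.

Conversely, $\|d_t\|+\Delta_t\le C(\|f_t\|+\|b_t\|)+o(\Gamma)$. By (20),

$$f_t=J^tf_0+\beta\sum_{u<t}(J^{t-1-u}-Q)Rb_u+o(\Gamma).$$

Young's convolution inequality, (6) and (21) give

$$\Gamma^2\le C(\Delta_0^2+B^2). \tag{22}$$

Finally, let $v_t$ be as in Lemma 3. By (20) and (9),

$$1_Se_t=1_S(n+J^tf_0)-v_t+o(\Gamma). \tag{23}$$

*Step 3: the constraints from the modulus projection.* Let $\Psi_t=\sum_{i\in S}\psi_i(w_{t,i})$. Our choice of phase gives $\Psi_0\le F_0$. By (13), $F_t\le\Psi_t+\|d_t\|^2$ for $t<K$, so

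$$\sum_tE_t\le\sum_t\Psi_t+2\Gamma^2. \tag{24}$$

Write $\mathcal E$ for any term with $|\mathcal E|\le C\Delta_0B+o(\Gamma^2)$. By Cauchy–Schwarz and (6),

$$\sum_t\|b_t\|\,\|J^{(t-j)_+}f_0\|\le\sqrt{j+C}\,B\|f_0\|,\qquad j\ge0.$$

By (21), every term below that contains $f_0$ is therefore of type $\mathcal E$.

Sum the last identity of (13) over $i\in S$ and over $t$, and insert (23):

$$\langle n,\bar b\rangle=\sum_t\Psi_t+\tfrac12B^2+\sum_t\langle b_t,v_t\rangle+\mathcal E. \tag{25}$$

Next, (14) gives for each $j\ge1$

$$\sum_t\langle b_t,e_t-e_{(t-j)_+}\rangle\ge\sum_t\big(\Psi_t-\Psi_{(t-j)_+}\big)\ge-jF_0.$$

Average this with the weights $h_j$ and insert (23). The vector $n$ cancels, leaving

$$\sum_t\sum_jh_j\langle b_t,v_t-v_{t-j}\rangle\le CF_0+\mathcal E. \tag{26}$$

Combining (25), (26) and Lemma 3,

$$\langle n,\bar b\rangle\ge\sum_t\Psi_t+\frac{\beta g}2\|\bar b\|^2+\phi B^2-CF_0+\mathcal E. \tag{27}$$

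*Step 4: the energy balance.* By (20), $Qe_K=n-\beta Q(\bar b+\sum_t\varepsilon_t)$. By (19) and (21), $\langle n,\varepsilon_t\rangle=\langle e_0-f_0,\varepsilon_t\rangle=o(\Gamma^2)$. So (10) gives

$$\|Qe_K\|^2=\|n\|^2-2\beta\langle n,\bar b\rangle+\beta^2g\|\bar b\|^2+o(\Gamma^2).$$

When (27) is inserted, the terms in $\|\bar b\|^2$ cancel. Using $C\Delta_0B\le\beta\phi B^2+C'\Delta_0^2$ and then (22), we obtain

$$\|Qe_K\|^2+2\beta\sum_t\Psi_t+c\Gamma^2\le V_0+CE_0+o(\Gamma^2). \tag{28}$$

By (15) and (21), $\|f_K\|\le\|f_{K-1}\|+\Delta_{K-1}\le C\Delta_{K-1}+o(\Gamma)$. Since $V_K\le\|Qe_K\|^2+\|f_K\|^2$, it follows that

$$(V_K-CE_{K-1})_+\le\|Qe_K\|^2+o(\Gamma^2).$$

Substitute this into (28), absorb the $o(\Gamma^2)$ terms into $c\Gamma^2$, and apply (24). This proves (17). ∎

### 6.4 The Proof of Theorem 1

Fix $K$ with $c_1K\ge2C_1+1$, and work on the events of Lemma 4 for window lengths $K$ and $1$. Put $U_t=(V_t-C_1E_{t-1})_+$, with $E_{-1}=0$.

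Suppose that $V_t\le r_K^2M$ for all $t\le T$. Lemma 4, started at time $t\le T$, gives

$$U_{t+K}+c_1\sum_{u=t}^{t+K-1}E_u\le U_t+C_1(E_{t-1}+E_t).$$

Sum over $0\le t\le T$. The terms $U_t$ telescope, and each $E_u$ with $K-1\le u\le T$ occurs $K$ times on the left. Thus

$$U_{T+1}+c_1K\sum_{u=K-1}^TE_u\le\sum_{u<K}V_u+2C_1\sum_{u=0}^TE_u.$$

By the choice of $K$ and by (16),

$$U_{T+1}+\sum_{u=0}^TE_u\le\sum_{u<K}\big(V_u+(2C_1+1)E_u\big)\le C_2V_0, \tag{29}$$

where $C_2\ge1$ depends only on $\delta$ and $\beta$. In particular,

$$V_{T+1}\le U_{T+1}+C_1E_T\le(1+C_1)C_2V_0.$$

Choose $r$ with $(1+C_1)C_2r^2\le\min(r_1,r_K)^2$. By induction these bounds hold for every $T$, which proves (4). The last claim of Lemma 4, applied at each time, gives $\operatorname{dist}(s_t)\le C\Delta_t$. ∎

The proof gives no useful numerical value of $r$. It does not cover random initialization, the critical case $\delta=2$, Fourier matrices, $\beta>1$, or Fienup's original parametrization with feedback different from 1.

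## A The Proof of the Closed Form Response (Lemma 2)

There are at most $\exp(C\sigma\log(e/\sigma)M)$ sets $S$ with $|S|\le\sigma M$. The claims about $y$ hold for all small $\sigma$, by Chernoff bounds for independent exponential variables and a union bound.

Fix a real $\zeta>1$ and a small tolerance $\epsilon>0$. We first show that for all small $\sigma$, with high probability, every such $S$ satisfies

$$\|\beta1_S(\zeta-J)^{-1}R1_S+Z(\zeta)1_S\|\le C\epsilon. \tag{30}$$

In the proof of (30), constants may depend on $\zeta$. We take $\sigma\le\epsilon$ small enough that $\|y_S\|\le\epsilon\sqrt M$, and we condition on $y$.

*Reduction to a Gaussian quadratic form.* Put $\lambda=(\zeta-1)/\beta$ and $p=1+1/\lambda$. For a unit vector $b$ supported on $S$, let

$$e=\beta(\zeta-J)^{-1}Rb,\qquad a=Pe,\qquad q=e-a.$$

Then $\|e\|\le1/\lambda$, and the equation for $e$ is equivalent to

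$$(1+\lambda)a-\lambda q=\Pi e+b. \tag{31}$$

Decompose $\mathbb C^M=\mathbb C^S\oplus\mathbb Cy'\oplus\mathcal H$, where $y'=y_{S^c}$ and $\mathcal H=T_S\oplus iT_S$. The space $\mathcal H$ has complex dimension $m=M-|S|-1$, and we give it a real orthonormal basis. Let $\Theta$ multiply real parts by $p$ and imaginary parts by $1/p$. The three components of (31) are

$$b=\lambda(pa_S-q_S),\qquad q=pa\ \text{ on }\mathbb Cy',\qquad q=\Theta a\ \text{ on }\mathcal H. \tag{32}$$

Let $G_S$ and $H$ be the components of $G$ in $\mathbb C^S$ and $\mathcal H$. They are independent standard complex Gaussian matrices. Replace $G$ by $\tilde G=G-y\,y'^TG/\|y'\|^2$, which does not change $L$. The three components of $\tilde G$ are $\tilde G_S$, $0$ and $H$. By (G2), $\|\tilde G_S-G_S\|\le C\epsilon\sqrt M$.

Write $a=\alpha y+\tilde G\xi$. By (32), the conditions $y^Tq=0$ and $\tilde G^Hq=0$ become

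$$p\alpha\|y'\|^2=-y_S^Tq_S,\qquad\mathcal T\xi=-\tilde G_S^Hq_S,\qquad\text{where }\mathcal T=H^H\Theta H.$$

Let $H_j$ be row $j$ of $H$, and let $\mathcal T_j=\mathcal T-H_j^H\Theta H_j$. Apply (G1) to $\xi\mapsto\operatorname{Re}H\xi$ with row $j$ deleted. This gives $\mathcal T\succeq\mathcal T_j\succeq cMI$ for all $j$. Hence

$$a_S=-G_S\mathcal T^{-1}G_S^Hq_S+O(\epsilon).$$

Put $\hat\tau=\frac12\operatorname{tr}\mathcal T^{-1}\le C$. Applying (G3) on a $1/4$-net of the unit sphere of $\mathbb C^S$, which has at most $9^{2|S|}$ points, gives

$$\|G_S\mathcal T^{-1}G_S^H-\hat\tau I\|\le2\epsilon.$$

*The value of $\hat\tau$.* We use the leave-one-out argument of [21]. Let $B_j=H_j\mathcal T_j^{-1}H_j^H$, a real $2\times2$ matrix. The difference $\mathcal T_j^{-1}-\mathcal T^{-1}$ has rank at most 2 and norm $O(1/M)$. So (G3) gives $B_j=\hat\tau I+O(\epsilon)$ for all $j$. By the Woodbury identity,

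$$2(N-1)=\operatorname{tr}(\mathcal T^{-1}\mathcal T)=\sum_j\operatorname{tr}\big[\Theta B_j(I+\Theta B_j)^{-1}\big]=m\Big(\frac{p\hat\tau}{1+p\hat\tau}+\frac{\hat\tau}{p+\hat\tau}+O(\epsilon)\Big).$$

The function of $\hat\tau$ on the right has derivative bounded below on bounded intervals. For large $M$ it follows that $\hat\tau=\tau+O(\epsilon)$, where $\tau>0$ solves

$$\frac{p\tau}{1+p\tau}+\frac\tau{p+\tau}=\frac2\delta,\qquad\text{that is,}\qquad g=\frac{p(1-\tau^2)}{(1+p\tau)(p+\tau)}. \tag{33}$$

For one set $S$, these estimates fail with probability at most $C(M+9^{2|S|})e^{-c\epsilon^2M}$, where $c$ does not depend on $\sigma$. For small $\sigma$ the union bound over $S$ therefore succeeds.

We now have $a_S=-\tau q_S+O(\epsilon)$. By (32),

$$e_S=-\frac{(p-1)(1-\tau)}{1+p\tau}\,b+O(\epsilon)=-\Big(\frac{p+\tau}{1+p\tau}-1\Big)b+O(\epsilon).$$

By (33), the positive number $(p+\tau)/(1+p\tau)$ solves (7), so it equals $W(p)$. This proves (30).

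*From the resolvent to the coefficients.* For unit vectors $b,b'$ supported on $S$, put $D_k=\langle b',(\beta J^kR+\kappa_kI)b\rangle$. These numbers are uniformly bounded. By (6) and the convergence of $\kappa_k$, there is $k_0=k_0(\eta)$ such that $|D_k-D_{k_0}|\le\eta/2$ for all $k\ge k_0$.

There is an integer $l$ with the following property: if a sequence with this uniform bound satisfies $|\sum_kD_k\zeta^{-k-1}|\le1/l$ at $\zeta=2,\dots,l$, then $|D_k|\le\eta/2$ for all $k\le k_0$. Otherwise a coefficientwise limit would give a nonzero power series in $1/\zeta$ that vanishes at every integer $\zeta\ge2$, which is impossible. Applying (30) at these finitely many points proves (9). ∎

## B The Proof of the Scalar Inequality (Lemma 3)

The letters $a,b,s,\rho,\omega,T,X,Y,m,k$ introduced below are local to this appendix. Put $\bar g=1-g$ and

$$\Lambda(p)=\frac{\bar g}{2g^2\,(p+1/g-1/2)},\qquad\Phi(p)=\tfrac12+\operatorname{Re}\big[(1+\Lambda(p))(W(p)-1)\big].$$

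We will show that $\Phi\ge\phi$ on the half-plane $\operatorname{Re}p\ge1/2$, for some $\phi>0$.

*Why this implies the lemma.* For $p=1+\beta/(\zeta-1)$ we have

$$\Lambda=\mu\,\frac{\zeta-1}{\zeta-\vartheta}=\mu\sum_{j\ge1}h_j(1-\zeta^{-j}),$$

where

$$\mu=\frac{\bar g}{g(2+g)},\qquad\vartheta=1-\frac{2\beta g}{2+g}\in(0,1),\qquad h_j=(1-\vartheta)\vartheta^{j-1}.$$

Extend $b_t$ by zero. The left side of (11) is the quadratic form of the causal filter $\frac12+(1+\Lambda)Z$. The part $\beta g/(\zeta-1)$ of this filter contributes

$$\frac{\beta g}2\Big(\Big\|\sum_tb_t\Big\|^2-\sum_t\|b_t\|^2\Big).$$

The remainder has a summable kernel, and its real part on the unit circle is $\Phi+\beta g/2$. On the unit circle $\operatorname{Re}p=1-\beta/2\ge1/2$, because $\beta\le1$. Parseval's identity gives (11).

*Reduction to a line.* The function $\Phi(p)-g(\operatorname{Re}p-\frac12)$ is harmonic on the half-plane and continuous on its closure, including infinity. Its value at infinity is $\bar g^2/(2g)>0$. By the minimum principle and conjugation symmetry, it suffices to prove $\Phi>0$ at $p=\frac12+i\omega$ with $\omega\ge0$.

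Write $W=a+ib$, $s=|p|^2$, $\rho=|W|^2$ and $T=g\omega$. Then $a>0$, and (7) reads

$$a(1-1/\rho)=\tfrac g2(1-1/s),\qquad b(1+1/\rho)=T(1+1/s). \tag{34}$$

In particular $b\ge0$. Put $\Omega=2g(1+T^2)\Phi$. Expanding,

$$\Omega=g(2a-1)(1+T^2)+\bar g(bT+a-1)=g(2a-1)T^2+\bar g\,bT+(1+g)a-1. \tag{35}$$

*Case 1: $s\le1$.* By the second form of (35), it suffices to show $a>1/(1+g)$. Put $X=(1/s-1)/2\in[0,\frac32]$ and $Y=\omega(1+1/s)$, so that

$$Y^2=\frac{(3-2X)(1+X)^2}{1+2X}.$$

From (34), $a/\rho=a+gX$ and $b/a=gY/(2a+gX)$. Since $\rho=a^2+b^2$,

$$a(a+gX)\Big(1+\frac{g^2Y^2}{(2a+gX)^2}\Big)=1. \tag{36}$$

With $m=2a+gX$, the left side equals $\frac14(1-g^2X^2/m^2)(m^2+g^2Y^2)$, so it increases with $a$.

Put $k=g(1+g)<2$. The function $k(1+kX)/(2+kX)^2$ increases with $k$, so it is at most $(1+2X)/(2(1+X)^2)$. At $a=1/(1+g)$, the left side of (36) multiplied by $(1+g)^2$ is therefore

$$1+kX+kY^2\,\frac{k(1+kX)}{(2+kX)^2}\le1+kX+\frac k2(3-2X)=1+\frac{3k}2<(1+g)^2.$$

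Hence $a>1/(1+g)$.

*Case 2: $s>1$ and $a>1/2$.* By (34), $1<\rho<s$, and so $bT\ge b^2>1-a^2$. Together with $bT\ge0$, this gives $bT\ge1-a$. The first form of (35) shows that $\Omega>0$.

*Case 3: $s>1$ and $a\le1/2$.* By (34), $\rho>1$. Taking squared moduli in (7) gives

$$\rho+2+\frac{1-4a^2}{\rho}=g^2(s+2),$$

so $\rho+2\le g^2(s+2)$. Put $\nu=\rho-1>0$ and $\gamma=3-9g^2/4\ge3/4$. Then

$$T^2\ge\nu+\gamma,\qquad s-\rho\ge(1-g^2)s.$$

The first equation of (34) now gives

$$\alpha:=\frac{a-g/2}{\bar g}=\frac{g(s-\rho)}{2\bar g\,s\nu}\ge\frac{g(1+g)}{2\nu}.$$

It also gives $1-1/\rho\ge g(1-1/s)$. Hence $1+1/\rho\le(2-g)(1+1/s)$, so $b\ge T/(2-g)$ and $bT-gT^2\ge\bar g^2T^2/2$. Therefore

$$\begin{aligned}\Omega/\bar g&=bT-gT^2+\alpha(2gT^2+1+g)-1-\tfrac g2\\&\ge\frac{\bar g^2(\nu+\gamma)}2+g^2(1+g)+\frac{g(1+g)(1+5g/2)}{2\nu}-1-\frac g2.\end{aligned}$$

Since $(1+g)(1+5g/2)\ge25g/4$, the two terms containing $\nu$ have sum at least $\frac52g\bar g$. Using $1+g/2=\bar g^2+\frac52g\bar g+\frac32g^2$, we obtain

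$$\Omega/\bar g\ge\bar g^2\Big(\frac12-\frac{9g^2}8\Big)+g^2\Big(g-\frac12\Big).$$

The right side is positive for every $g\in(0,1)$:

- For $g\le1/2$ it is at least $7/128-1/54>0$.
- For $1/2<g\le2/3$ the first term is nonnegative and the second is positive.
- For $g>2/3$ it is at least $2/27-5/72>0$.

So $\Phi>0$ in all three cases. ∎
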